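# Tight Distance Bounds for Exact Closeness Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many distance calculations are needed to rank the elements of a set by their mean distance to the others. We consider algorithms which, like the medoid algorithm `trimed` of Newling and Fleuret, are correct in every metric space, and we measure their cost on $N$ random points in $\mathbb R^d$. Ranking costs $\tilde\Theta(N^{8/5})$ distances for $d=2$ and $\Theta(N^2)$ for $d=3$, while for $d\ge4$ all but a vanishing fraction of the distances must be calculated. Selecting the most central half of the set costs $\tilde\Theta(N^{2-2d/(d^2+1)})$ for every $d\ge2$. For $d\ge4$, this is also the cost of finding the medoid of uniform points in a spherical shell. Thus no exact algorithm retains the $O(N^{3/2})$ bound of `trimed` once the density may vanish at the centre. The lower bounds are unconditional, and the matching sub-quadratic upper bounds come from one coordinate-free algorithm, `trirank`.

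## 1 Introduction

Closeness centrality scores an element by how far it lies, on average, from the rest of a set. For elements $x_1,\dots,x_N$ of a metric space, write $D_{ij}=\operatorname{dist}(x_i,x_j)$. Following Newling and Fleuret (2017), we call

$$E(i)=\frac1N\sum_{l=1}^N D_{il}$$

the *energy* of element $i$, and we denote the sorted energies by $e_1\le\dots\le e_N$. The *ranking* problem is to sort the elements by energy. The *selection* problem is to return the set of the $k$ lowest energy elements, as when trimming outliers. Selection with $k=1$ is the *medoid* problem.

An algorithm learns the metric by calculating distances, and its *cost* is the number of distinct distances calculated. It *computes* an element when it calculates all distances to that element. It is *exact* if its answer is correct on every metric, whatever random choices it makes.

### 1.1 Ranking algorithms and our contribution

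Newling and Fleuret give an exact medoid algorithm, `trimed`, with an $O(N^{3/2})$ expected cost bound for suitable random data in any fixed dimension. They close by remarking that it extends to ranking, without stating a cost. We show how efficient any such extension can be. Throughout, let

$$\kappa=\frac{2d}{d^2+1}.$$

| Problem | Every exact algorithm | Attained |
|---|---|---|
| ranking, $d=2$ | $\Omega(N^{8/5})$ | $O(N^{8/5}\log^{4/5}N)$ |
| ranking, $d=3$ | $\Omega(N^2)$ | $\binom N2$ |
| ranking, $d\ge4$ | $\binom N2-O(N^{1+4/(d+1)})$ | $\binom N2$ |
| selecting a fixed fraction, $d\ge2$ | $\Omega(N^{2-\kappa})$ | $O(N^{2-\kappa}\log^\kappa N)$ |
| medoid in a shell, $d\ge4$ | $\Omega(N^{2-\kappa})$ | $O(N^{2-\kappa}\log^\kappa N)$ |

*Table 1: Expected costs. The first four rows hold, in particular, for uniform points in a cube or a ball.*

The triangle inequality therefore permits sub-quadratic exact ranking in the plane, and in no higher dimension.

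### 1.2 Medoid algorithms and our contribution

The analysis of `trimed` assumes that the density is bounded away from zero around the medoid. The last row of Table 1 shows that for $d\ge4$, where $2-\kappa>3/2$, every exact algorithm needs some such assumption to reach $O(N^{3/2})$. For $d=2$ and $d=3$ it can be dropped, as `trirank` then calculates $\tilde O(N^{6/5})$ and $\tilde O(N^{7/5})$ distances without it.

## 2 Previous works

### 2.1 Medoid and ranking algorithms

`TOPRANK` (Okamoto et al., 2008) estimates energies from sampled elements, and then computes the elements which remain in contention. Bagaria et al. (2018), with `Med-dit`, and Baharav and Tse (2019) sample adaptively. All three algorithms may err with small probability.

Among exact methods, `trimed` eliminates elements using $E(j)\ge|E(i)-D_{ij}|$, and Bergamini et al. (2017) prune graph searches to find the top $k$ nodes. Har-Peled et al. (2020) find the medoid of uniform points in a square in expected time $O(N^{4/3}\log^2N)$, but rely on coordinates and convexity.

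Quadratic or nearly quadratic lower bounds for the medoid are known in the worst case (Chang, 2014; Newling and Fleuret, 2017; conditionally, Bergamini et al., 2017). They use specially built metrics or graphs. We know of no earlier polynomially superlinear lower bound for the problems in Table 1 on random low-dimensional data.

### 2.2 Related problems: certificates and spanners

Dragan et al. (2025) view the searches made by radius and diameter algorithms as a certificate, and derive lower bounds from its size. We take the same view of individual distances.

The geometry we use is that of Euclidean spanners, for which see Le and Solomon (2019). The *loose* pairs of SM-D are an additive version of the lonely edges which Frieze and Pegden (2021) use to bound spanners of random points.

Our algorithm uses the distance bounds of Shasha and Wang (1990). It also borrows the test-then-add rule of the greedy spanner (Althöfer et al., 1993) and the sampled hierarchy of Thorup and Zwick (2005).

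## 3 Our new lower bounds

Let $d\ge2$. We call a distribution $\mu$ on $\mathbb R^d$ *admissible* if it has a density $f_X$ such that:

- $f_X$ vanishes outside a compact set $\mathcal K$ of diameter at most $1$;
- $0<\delta_0\le f_X\le\delta_1$ on $\mathcal K$;
- the points of $\mathcal K$ within distance $\rho$ of its boundary have volume $O(\rho)$.

Elements are drawn independently from $\mu$, and distances are Euclidean. Implied constants may depend on $\mu$, and on $\tau$ below.

**Theorem 3.1 (Ranking).** *For any admissible $\mu$, every exact ranking algorithm has expected cost $\Omega(N^{8/5})$ if $d=2$, $\Omega(N^2)$ if $d=3$, and $\binom N2-O(N^{1+4/(d+1)})$ if $d\ge4$. For $d\ge4$, an algorithm which is merely correct with probability at least $2/3$ on every metric has expected cost $\Omega(N^{2-2/(d-1)})$.*

**Theorem 3.2 (Selection).** *Let $\mu$ be admissible with $\mathcal K$ convex, fix $\tau>0$, and let $\tau N\le k\le(1-\tau)N$. Every exact selection algorithm has expected cost $\Omega(N^{2-\kappa})$.*

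**Theorem 3.3 (Medoid).** *Let $d\ge4$ and let $\mu$ be uniform on $\{x:1/4\le\|x\|\le1/2\}$. Every exact medoid algorithm has expected cost $\Omega(N^{2-\kappa})$.*

### 3.1 On the assumptions in Theorems 3.1 to 3.3

The bounds do not apply to an algorithm which may assume that its input is exactly Euclidean. They need only slightly more than this, however. Every metric in our proofs is within an additive $N^{-\Omega(1)}$ of the Euclidean one. The bounds therefore hold even if the algorithm is given the coordinates, and is promised that they predict all distances to that accuracy.

Exactness matters in Theorem 3.3. By Lemma A.2, only $O(N\epsilon+\log N)$ energies lie within $\epsilon$ of the minimum. Now `Med-dit` succeeds with probability $1-o(1)$ using $O(\sum_i\min\{N,(E(i)-e_1)^{-2}\log N\})$ distances (Bagaria et al., 2018, Theorem 1), which here is $\tilde O(N^{3/2})$. On the shell, certainty thus costs a polynomial factor more than high confidence.

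### 3.2 Sketch of proof

Suppose that an answer asserts $E(j')\le E(j)$, where the two energies differ by a small multiple of $s$. The algorithm must have ruled out that many distances $D_{jl}$ are shorter by $s$ than they appear. We show that this forces most elements $l$ to have a calculated distance to some $y$ nearly collinear with $j$ and $l$.

Choose $r$ with $Ns^{(d-1)/2}r^{(d+1)/2}\approx1$. There is then usually no suitable $y$ within distance $r$ of $l$. A more distant $y$ serves only those $j$ in a cone of angle about $\sqrt{s/r}$. So if there are $m\approx(r/s)^{(d-1)/2}$ nearly tied elements $j$, well spread in direction, a typical $l$ needs about $m$ calculated distances.

The number of near ties is $m\approx Ns$ for selection and $m\approx N^2s$ for ranking. Solving for $Nm$ gives the exponents. Full proofs are in SM-A to SM-D.

## 4 Our new ranking algorithm: `trirank`

Let $U(a,b)$ be the shortest path length in the graph of calculated distances. Let $L(a,b)$ be the maximum of $0$ and of $D_{pq}-U(p,a)-U(q,b)$ over ordered calculated pairs $(p,q)$. Then $L\le D\le U$, with equality on calculated pairs, and the bounds only tighten over time. If $D_{yl}$ has been calculated, then

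$$U(j,l)\le U(j,y)+D_{yl},\qquad L(j,l)\ge L(j,y)-D_{yl}.\tag{1}$$

Averaging $L(j,\cdot)$ and $U(j,\cdot)$ gives an interval containing $E(j)$. In ranking, $j$ is *settled* if its interval meets that of no other element. In selection, let $\underline e$ and $\overline e$ be the $k$th smallest lower and upper endpoints. Then $j$ is *settled* if its interval misses $[\underline e,\overline e]$.

For a sufficiently large constant $C_0$, set

$$\lambda=d^{-4},\qquad \beta=\frac{2+(d-1)\lambda}{d+1},\qquad \rho_r(l)=r\Big(\frac Nl\Big)^{\beta},\qquad \omega(r)=C_0\Big(\frac{\log N}N\Big)^{\frac2{d-1}}r^{-\frac{d+1}{d-1}}.$$

Take $r_*=(\log N/N)^{2/(d^2+1)}$ for selection and $r_*=(\log^2N/N)^{1/5}$ for ranking in the plane. Let $r_0=r_*^{d/2}$.

**Algorithm 1: `trirank`**

1. Compute the first $\lceil\log^2N\rceil$ elements, and set $\mathcal A\gets\{1,\dots,N\}$.
2. Run `sweep` at scale $r_0$ with $\operatorname{tol}(j,l)=\omega(r_0)(jl)^\lambda$.
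3. For $r=r_0,2r_0,4r_0,\dots$, up to and including the first $r\ge r_*$, run `sweep` at scale $r$ with $\operatorname{tol}(j,l)=\omega(r)(l/N)^\lambda$.
4. Compute every element of $\mathcal A$.
5. Sort all elements by lower endpoint. Return this order, or its first $k$ elements.

**Algorithm 2: `sweep` at scale $r$**

- (a) For all $y<l$, calculate $D_{yl}$ if $L(y,l)\le\rho_r(l)$.
- (b) For $j\in\mathcal A$ in increasing order, and for $l=1,\dots,N$, calculate $D_{jl}$ if $U(j,l)-L(j,l)>\operatorname{tol}(j,l)$.
- (c) Remove the settled elements from $\mathcal A$.

**Theorem 4.1.** *`trirank` is exact.*

*Proof.* Intervals only shrink, so settled elements stay settled. On line 5, every element is either settled or has its energy as lower endpoint. In ranking, any two elements are therefore ordered correctly. In selection $e_k\in[\underline e,\overline e]$, so each lower endpoint is below, equal to or above $e_k$ exactly when the energy is. ∎

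**Theorem 4.2.** *For any admissible $\mu$ and any $k$, `trirank` solves selection with expected cost $O(N^{2-\kappa}\log^\kappa N)$. For $d=2$, it solves ranking with expected cost $O(N^{8/5}\log^{4/5}N)$.*

The idea is that step (a) gives a typical element $l$ one earlier neighbour almost directly towards $j$ and another almost directly away from $j$. Through (1), these two pin down $D_{jl}$. The proof is in SM-E. The theorem counts distances only: maintaining $L$ and $U$ takes polynomial but not sub-quadratic time, and the constants are large.

## 5 Conclusion and future work

We have found the distance cost of exact ranking, and of selecting a fixed fraction, to within less than a logarithmic factor in every fixed dimension $d\ge2$. We have also shown that the $O(N^{3/2})$ distance bound for the medoid extends to all admissible distributions precisely when $d\le3$.

Our bounds do not determine the cost of selection for intermediate values $1\ll k\ll N$. It would also be useful to have a version of `trirank` whose run time matches its distance count.

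# Supplementary Material

Throughout, $\mu$ is admissible, $N$ is sufficiently large, and $c,C$ are positive constants which may change between occurrences. We write w.h.p. for probability $1-O(N^{-3})$. As costs never exceed $N^2$, the exceptional events contribute $o(1)$ to expected costs.

## SM-A On the distribution of energies

For a set $R$ of indices, define on the convex hull of $\mathcal K$

$$F_R(x)=\frac1N\sum_{l\notin R}\|x-x_l\|.$$

This function is convex and 1-Lipschitz, takes values in $[0,1]$, and is independent of the points indexed by $R$. Moreover,

$$0\le E(i)-F_R(x_i)\le\frac{|R|}N,\qquad E(a)-E(i)=F_{\{a,i\}}(x_a)-F_{\{a,i\}}(x_i).\tag{2}$$

Let $4\alpha>0$ be the least eigenvalue of the covariance of $\mu$. Call $F_R$ *regular* if $F_R(x)-\alpha\|x\|^2/2$ is convex.

**Lemma A.1 (Thin layers).** *If $|R|\le N/2$, then $F_R$ is regular with probability $1-O(e^{-cN})$. If it is regular, then $\mu\{F_R\in T\}\le C|T|$ for every interval $T$.*

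*Proof.* Take any line, and let $h_l$ be its distance from $x_l$. If $h_l>0$, the second derivative of $\|x-x_l\|$ along the line is $h_l^2/\|x-x_l\|^3\ge h_l^2$ within the hull. If $h_l=0$, the function is still convex.

Projecting onto a direction orthogonal to the line shows that the mean of $h_l^2$ over $l\notin R$ is at least the least eigenvalue of the empirical covariance of these points. By Hoeffding's inequality, this eigenvalue is at least $2\alpha$ with the stated probability. This gives regularity.

Let $o$ minimise a regular $F_R$ over the hull, and write $x=o+tu$ with $\|u\|=1$. For $t_1\le t_2$,

$$F_R(o+t_2u)-F_R(o+t_1u)\ge\tfrac\alpha2(t_2^2-t_1^2).\tag{3}$$

So on each ray, $F_R\in T$ confines $w=t^2$ to an interval of length $2|T|/\alpha$. As $t\le1$ and $d\ge2$, the volume element satisfies $t^{d-1}\,dt\,du\le\frac12\,dw\,du$, and the claim follows. ∎

The empirical covariance is almost surely nonsingular, so the same argument and (2) show that the energies are almost surely distinct.

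**Lemma A.2 (No crowding).** *W.h.p., every interval of length $\epsilon\ge\log N/N$ contains at most $CN\epsilon$ energies.*

*Proof.* Let $h=\lceil4\log_2N\rceil$, and let $Z$ count the energies in a fixed interval of length $h/N$. If all members of an $h$-set $R$ are counted, then by (2) the values $F_R(x_i)$, $i\in R$, lie in a fixed interval of length $2h/N$. Lemma A.1 gives

$$\mathbb E\binom Zh\le\binom Nh\Big((Ch/N)^h+O(e^{-cN})\Big)\le C^h.$$

Since $\binom{qh}h\ge q^h$, a large constant integer $q$ gives $\mathbb P(Z\ge qh)\le2^{-h}\le N^{-4}$. Now take a union bound over at most $N$ consecutive such intervals covering $[0,1]$. ∎

**Lemma A.3 (Near ties).** *Let $\epsilon\ge N^{-2}$. The following hold up to additive errors $O(e^{-cN})$.*

*(a) If $a\ne i$ and the event $\mathcal E$ does not depend on $x_a$, then*

$$\mathbb P\big(\mathcal E,\ |E(a)-E(i)|\le\epsilon\big)\le C\epsilon\,\mathbb P(\mathcal E).$$

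*(b) If $a\ne b$, if $i,j\notin\{a,b\}$ (possibly $i=j$), and if $\mathcal E$ does not depend on $x_a,x_b$, then*

$$\mathbb P\big(\mathcal E,\ |E(a)-E(i)|\le\epsilon,\ |E(b)-E(j)|\le\epsilon\big)\le C\epsilon^2\,\mathbb P(\mathcal E).$$

*Proof.* Part (a) follows from (2) and Lemma A.1, by conditioning on all points except $x_a$.

For (b), we may assume that $F=F_{\{a,b\}}$ is regular, with minimiser $o$. Let $t_0=8/(\alpha N)$. The event that $\mathcal E$ holds and $\|x_a-o\|<t_0$ does not depend on $x_b$, and has probability at most $CN^{-2}\mathbb P(\mathcal E)\le C\epsilon\,\mathbb P(\mathcal E)$. Part (a) deals with this case, and with the symmetric one.

Otherwise, fix all the other points, and fix the directions of $x_a$ and $x_b$ from $o$. Denote their radii by $t_a,t_b\ge t_0$ and their squared radii by $w_a,w_b$. We have

$$E(a)-E(i)=F(x_a)-F(x_i)+(D_{ab}-D_{ia}-D_{ib})/N.$$

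Compare two choices of $(t_a,t_b)$ which each satisfy both inequalities, writing $\Delta$ for absolute differences. By (3) and $\Delta t\le\Delta w/(2t_0)$,

$$\tfrac\alpha2\Delta w_a\le2\epsilon+\tfrac2N(\Delta t_a+\Delta t_b)\le2\epsilon+\tfrac\alpha8(\Delta w_a+\Delta w_b).$$

Adding the same inequality for $b$ gives $\Delta w_a+\Delta w_b\le16\epsilon/\alpha$. The feasible pairs $(w_a,w_b)$ therefore have area $O(\epsilon^2)$. Integrating over the directions, as in Lemma A.1, completes the proof. ∎

## SM-B On the distances which an exact algorithm must calculate

Let $\operatorname{ex}(a,b,y)=D_{ab}+D_{by}-D_{ay}$. If $\varphi$ is the angle of this triangle at $x_a$, then $D_{by}\ge D_{ay}-D_{ab}\cos\varphi$, and so

$$\operatorname{ex}(a,b,y)\ge D_{ab}(1-\cos\varphi)\ge D_{ab}\,\varphi^2/5.\tag{4}$$

Fix $s>0$. Call $y$ a *witness* for $\{j,l\}$ if $|D_{yj}-D_{yl}|>D_{jl}-2s$. Equivalently, $\operatorname{ex}(y,l,j)<2s$ or $\operatorname{ex}(l,j,y)<2s$. In particular, $j$ and $l$ are themselves witnesses.

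Let $\angle_l(y,j)\in[0,\pi/2]$ be the angle between the lines joining $x_l$ to $x_y$ and to $x_j$. Every witness $y\ne l$ satisfies

$$\angle_l(y,j)\le7\sqrt{s/\min(D_{ly},D_{lj})}.\tag{5}$$

Indeed, if $\operatorname{ex}(l,j,y)<2s$, this follows directly from (4). If $\operatorname{ex}(y,l,j)<2s$, then (4) bounds the angles at $x_y$ and $x_j$, whose sum is the exterior angle at $x_l$.

Let $G$ be the graph of pairs calculated in a run of an exact algorithm. Its output *asserts* $E(j')\le E(j)$ if it ranks $j'$ before $j$, or selects $j'$ but not $j$.

**Lemma B.1 (Lowering one energy).** *Suppose that the output asserts $E(j')\le E(j)$. Let $B$ be the set of $l$ with $D_{jl}>s$ such that neither $j'$ nor any $G$-neighbour of $l$ is a witness for $\{j,l\}$. Then $s|B|\le N(E(j)-E(j'))$.*

*Proof.* Let $G'$ be $G$ together with all pairs containing $j'$. We have $j'\notin B$, so for $l\in B$ no $G'$-neighbour of $l$ is a witness for $\{j,l\}$. In particular $\{j,l\}\notin G'$. Weight the complete graph as follows:

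- pairs $\{j,l\}$ with $l\in B$ are *shortened* to $D_{jl}-s$;
- all other pairs containing $j$, and all pairs in $G'$, keep their length;
- the remaining pairs are *lengthened* by $2s$.

All weights are positive, so shortest paths define a metric $D'$. A simple path has at most two shortened edges, and so $|D'-D|\le2s$.

We claim that $D'=D$ on $G'$. If not, some simple path joining the ends of a pair $\{a,b\}\in G'$ has weight less than $D_{ab}$. It must contain a shortened edge and no lengthened edge, and its Euclidean length is less than $D_{ab}+2s$. Hence any three of its vertices, taken in order, have $\operatorname{ex}<2s$.

Orient the path so that it steps from some $l\in B$ to $j$. If $l$ is its first vertex, then its last vertex $y$ is a $G'$-neighbour of $l$ with $\operatorname{ex}(l,j,y)<2s$. Otherwise, let $y$ precede $l$. The edge $\{y,l\}$ avoids $j$ and is not lengthened, so it lies in $G'$, and $\operatorname{ex}(y,l,j)<2s$. In both cases a $G'$-neighbour of $l$ is a witness, a contradiction.

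With the same random choices, the algorithm therefore gives the same output on $D'$. Under $D'$ the energy of $j'$ is unchanged, while that of $j$ falls by at least $s|B|/N$. The output must still be correct, which gives the inequality. ∎

Now fix $\gamma>0$ and $r>s$, and put $\epsilon=\gamma s$ and $\theta=14\sqrt{s/r}$. Suppose that we have a set $J$, and for each $j\in J$ a *rival* $j'$ and a set of indices $I_j$, such that:

1. the output asserts $E(j')\le E(j)$, and $E(j)-E(j')\le\epsilon$;
2. $|I_j|\ge3\gamma N$;
3. at most $\gamma N$ indices $l$ have $D_{jl}<r$ or have $j'$ as a witness for $\{j,l\}$.

Let $Q_1$ count the triples $(j,l,y)$ with $j\in J$, with $j,j',l,y$ distinct, and with

$$D_{ly}<r,\qquad\angle_l(y,j)\le7\sqrt{s/D_{ly}}.\tag{6}$$

Let $Q_2$ count the triples $(i,j,l)$ with $i\ne j$ in $J$, with $l\in(I_i\cap I_j)\setminus\{i,i',j,j'\}$, and with $\angle_l(i,j)\le\theta$.

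**Lemma B.2 (Counting).** $2|G|\ge\gamma N|J|-Q_1-Q_2$.

*Proof.* For each $j\in J$, Lemma B.1 gives $|B|\le\gamma N$. So at least $\gamma N$ indices $l\in I_j$ lie neither in $B$ nor among the exceptions of condition 3. For each such pair $(j,l)$ we have $l\notin\{j,j'\}$ and $D_{jl}\ge r$, and we can choose a witness $y\ne j'$ which is a $G$-neighbour of $l$.

If $D_{ly}<r$, then $y\ne j$, and by (5) the triple is counted in $Q_1$. Otherwise $\angle_l(y,j)\le\theta/2$, and we charge $(j,l)$ to the directed edge $(l,y)$. An edge receiving $n\ge1$ charges accounts for at least $n-1$ triples of $Q_2$, and different directed edges account for different triples. There are thus at most $2|G|+Q_2$ charges. ∎

Let $r_\gamma>0$ be a constant such that every ball of radius $r_\gamma$ has mass at most $\gamma/4$.

**Lemma B.3 (Separated rivals).** *If $s\log N\le r\le r_\gamma$, then w.h.p. condition 3 holds for all $j,j'$ with $D_{jj'}\ge s\log N$.*

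*Proof.* Condition on $x_j$ and $x_{j'}$. If $D_{jl}\ge r$ and $j'$ is a witness, then (5) with $j$ and $l$ exchanged gives $\angle_j(j',l)\le7/\sqrt{\log N}$. Exceptional points therefore lie in the union of a ball and a double cone, of total mass at most $\gamma/2$. Apply Hoeffding's inequality and a union bound. ∎

## SM-C Proofs of Theorem 3.1 for $d\le3$, and of Theorems 3.2 and 3.3

Given $x_j$ and $x_l$, the probability that $x_y$ satisfies (6) is at most

$$C\int_0^r(s/t)^{\frac{d-1}2}t^{d-1}\,dt\le Cv,\qquad\text{where }v=s^{\frac{d-1}2}r^{\frac{d+1}2}.\tag{7}$$

We use the following parameters, where $\eta>0$ is a small constant.

| Problem | $r$ | $s$ | $m$ |
|---|---|---|---|
| ranking, $d=2$ | $N^{-1/5}$ | $\eta N^{-7/5}$ | $N^2s$ |
| ranking, $d=3$ | $r_\gamma$ | $\eta/N$ | $N^2s$ |
| selection and medoid | $N^{-\kappa/d}$ | $\eta N^{-\kappa}$ | $Ns$ |

In each case we will construct $J$ so that, with constants independent of $\eta$,

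$$\mathbb E|J|\ge cm,\qquad\mathbb EQ_1\le CN^2mv+O(1),\qquad\mathbb EQ_2\le CNm^2\theta^{d-1}+O(1).\tag{8}$$

Lemma B.2 then gives

$$2\,\mathbb E|G|\ge Nm\,\big(c-CNv-Cm\theta^{d-1}\big)-O(1).$$

In every row, substitution gives $Nv=O(\eta^{(d-1)/2})$ and $m\theta^{d-1}=O(\eta^{(d+1)/2})$. For small $\eta$ we obtain $\mathbb E|G|=\Omega(Nm)$, which is the claimed bound.

It remains to prove (8). Rivals will always satisfy $D_{jj'}\ge s\log N$, so that Lemma B.3 provides condition 3. If any w.h.p. event which we invoke fails, we set $J=\emptyset$. This changes $\mathbb E|J|$ by $o(1)$, and cannot increase $Q_1$ or $Q_2$.

### SM-C.1 Ranking

Take $\gamma=1/3$ and $I_j=\{1,\dots,N\}$. Call $(j,j')$ a *tie* if $0<E(j)-E(j')\le\epsilon$, if $D_{jj'}\ge s\log N$, and if no third energy is within $2\epsilon$ of $E(j)$. Distinct ties are disjoint. Let $J$ consist of the first members of ties, with the second members as their rivals.

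Given the other points, the values of $F_{\{j,j'\}}$ at $x_j$ and $x_{j'}$ are independent and identically distributed in $[0,1]$. By Cauchy–Schwarz, they fall in the same one of $\lceil1/\epsilon\rceil$ equal intervals with probability at least $\epsilon/2$. By (2), symmetry and Lemma A.3(b),

$$\mathbb P\big((j,j')\text{ is a tie}\big)\ge\epsilon/4-C(s\log N)^d-CN\epsilon^2-O(e^{-cN})\ge\epsilon/8,$$

since $N\epsilon\le\eta$ is small. Hence $\mathbb E|J|\ge cm$.

Summing Lemma A.3(a), with $a=j'$, over distinct $j,j',l,y$ and using (7) gives $\mathbb EQ_1\le CN^4\epsilon v+O(1)$.

In a triple counted by $Q_2$, the indices $i,i',j,j',l$ are distinct. The angle condition has probability $O(\theta^{d-1})$ and does not involve the rivals. Lemma A.3(b), with $a=i'$ and $b=j'$, gives $\mathbb EQ_2\le CN^5\epsilon^2\theta^{d-1}+O(1)$. This proves (8). ∎

### SM-C.2 Selection

Take $\gamma=\tau/6$ and $J_0=\{j:e_k<E(j)\le e_k+\epsilon\}$. The common rival is the element of rank $k$. Obtain $J$ from $J_0$ by deleting the elements within distance $s\log N$ of the rival. As $s\log N\le N^{-1/d}$, Chernoff's bound shows that w.h.p. every element has only $O(\log N)=o(m)$ others this close.

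Let $I_j=\{l:E(l)\le e_k-\zeta\}$. By Lemma A.2, a small constant $\zeta>0$ ensures $|I_j|\ge\tau N/2$ w.h.p. Below we use repeatedly that $1/N=o(\epsilon)$.

*The size of $J_0$.* Let $F=F_{\{j\}}$, and let $t$ be the $k$th smallest value of $F$ at the other points. By (2), $j\in J_0$ whenever $x_j$ lies in

$$\mathcal L=\{x\in\mathcal K:\ t+\epsilon/2<F(x)<t+\epsilon\}.$$

For a distribution with a density, empirical measures converge almost surely, uniformly over measurable convex sets (Ranga Rao, 1962). Apply this to $\{F\le t\}$ and $\{F<t\}$, and use Lemma A.1. With probability tending to $1$, both $\{F\le t\}$ and $\{F\ge t+\epsilon\}$ have mass at least $\tau/2$.

Fix such an $F$ and $t$. Take independent $X,Y\sim\mu$ and $\sigma$ uniform on $[0,1]$, and put $W=(1-\sigma)X+\sigma Y$. By convexity, $W\in\mathcal K$. The map $\sigma\mapsto F(W)$ is 1-Lipschitz, so

$$\mathbb P(W\in\mathcal L)\ge(\tau/2)^2\,\epsilon/2.$$

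One of $\sigma$ and $1-\sigma$ is at least $1/2$, so $W$ has density at most $2^d\delta_1$. Thus $\mathcal L$ has volume at least $c\epsilon$, and hence mass at least $c\epsilon$. This gives $\mathbb E|J|\ge cm$.

*The bound on $Q_1$.* Let $R=\{j,l,y\}$. If this triple is counted, the rival lies outside $R$, and has rank $k$, $k-1$ or $k-2$ among the elements there. By (2), $F_R(x_j)$ is then within $2\epsilon$ of one of three numbers determined by the points outside $R$. Lemma A.1 and (7) give $\mathbb EQ_1\le CN^3\epsilon v+O(1)$.

*The bound on $Q_2$.* Let $R=\{i,j\}$, condition on all other points, and let $t$ be the $k$th smallest value of $F_R$ at those points. If $(i,j,l)$ is counted, then $e_k\in[t,t+2/N]$. Hence $x_i$ and $x_j$ lie in the layer $\{x\in\mathcal K:|F_R(x)-t|\le2\epsilon\}$, while $F_R(x_l)\le t-2\epsilon-\zeta/2$.

By convexity, $F_R$ has slope at least $\zeta/2$ along any ray from $x_l$ once that ray reaches the layer. Each ray therefore meets the layer in length at most $8\epsilon/\zeta$. In polar coordinates about $x_l$, the point $x_i$ lies in the layer with probability $O(\epsilon)$. Given $x_i$, the point $x_j$ lies in the layer and meets the angle condition with probability $O(\epsilon\theta^{d-1})$. Summing over triples proves (8). ∎

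### SM-C.3 The medoid

Take $\gamma=8^{-d}/4$ and $J_0=\{j:\|x_j\|\le1/4+\epsilon/2\}$, with the medoid as common rival. As in SM-C.2, obtain $J$ by deleting the $O(\log N)$ elements within $s\log N$ of the rival, including the rival itself. Then $\mathbb E|J|\ge cm$.

The function $\bar F(x)=\mathbb E\|x-X\|$, with $X\sim\mu$, is convex and rotation invariant, and so is non-decreasing in $\|x\|$. It is also 1-Lipschitz. As $\kappa<1/2$ for $d\ge4$, Hoeffding's inequality gives $|E(i)-\bar F(x_i)|\le\epsilon/4$ for all $i$ w.h.p. Hence $E(j)\le e_1+\epsilon$ on $J_0$, which is condition 1.

Let $I_j$ contain those $l\ne j$ for which the line through $x_j$ and $x_l$ passes within $1/16$ of the origin. This holds whenever $x_l$ lies in the ball of radius $1/16$ about $-\frac38x_j/\|x_j\|$. That ball lies in the shell and has mass at least $8^{-d}$, so condition 2 holds w.h.p.

Membership of $J_0$ depends only on $x_j$, so (7) gives $\mathbb EQ_1\le CN^3\epsilon v$. A line passing within $1/16$ of the origin meets the layer $\{1/4\le\|x\|\le1/4+\epsilon/2\}$ in length $O(\epsilon)$. Polar coordinates about $x_l$ then give $\mathbb EQ_2\le CN^3\epsilon^2\theta^{d-1}$. This proves (8). ∎

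## SM-D Proof of Theorem 3.1 for $d\ge4$

Call $\{j,l\}$ *loose* if $\operatorname{ex}(j,y,l)\ge s$ for every third element $y$. Increasing any collection of loose distances by $s$ preserves all triangle inequalities. By (4) and the integral in (7) with $r=1$, the expected number of pairs which are not loose is at most $CN^3s^{(d-1)/2}$.

*Exact algorithms.* Let $j$ have rank $i<N$, and let $j'$ be its successor in the ranking. Let $n_j$ count the uncalculated loose pairs $\{j,l\}$ with $l\ne j'$. Increasing these by $s$ leaves the run and $E(j')$ unchanged, and adds $n_js/N$ to $E(j)$. Hence $n_js/N\le e_{i+1}-e_i$.

The gaps sum to at most $1$, so $\sum_jn_j\le N/s$. Allowing for pairs of consecutive rank, the expected number of uncalculated pairs is at most

$$N/s+N+CN^3s^{(d-1)/2}.$$

With $s=N^{-4/(d+1)}$, this is $O(N^{1+4/(d+1)})$.

*Algorithms which may err.* Take $s=\eta N^{-2/(d-1)}$, so that $Ns\to\infty$. For small $\eta$, with probability at least $1/2$, at most $N^2/100$ pairs are not loose. Fix such data. At most $N/10$ elements lie in more than $N/5$ non-loose pairs, and at most $N/2$ gaps exceed $2/N$. So at least $N/3$ elements $j$ have $E(j')-E(j)\le2/N$ and lie in at least $N/2$ loose pairs avoiding $j'$.

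For each such $j$, form $\Omega(Ns)$ disjoint blocks of $\lceil3/s\rceil$ of these pairs. Increasing one block by $s$ gives a metric on which the original ranking is wrong. On the original data, the probability of returning that ranking without querying the block is therefore at most $1/3$. As the ranking is returned with probability at least $2/3$, each block is queried with probability at least $1/3$. A pair lies in at most two blocks, so the expected cost is $\Omega(N^2s)$. ∎

## SM-E Proof of Theorem 4.2

We show that the expected cost is $O(N^2r_*^d)$, which is the stated bound for both problems. The parameters satisfy $1<\beta d<2$ and $Nr_0^d/\log N\to\infty$. There are $O(\log N)$ scales, all at most $2r_*$. The cost of line 1 is negligible.

**Lemma E.1 (Short distances).** *Step (a) has expected cost $O(N^2r_*^d)$ over all sweeps.*

*Proof.* For elements $p,q$ computed on line 1 we have $|D_{pa}-D_{pb}|\le L(a,b)$, and likewise for $q$. Therefore

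$$2\,|\langle x_a-x_b,\,x_p-x_q\rangle|=\big|(D_{pa}^2-D_{pb}^2)-(D_{qa}^2-D_{qb}^2)\big|\le4L(a,b).$$

W.h.p. the empirical covariance of these elements has least eigenvalue at least $c$, so they have width at least $c$ in every direction. Then $L(a,b)\ge cD_{ab}$ for all $a,b$, and step (a) calculates only pairs $y<l$ with $D_{yl}\le C\rho_r(l)$. The expected number of such pairs is at most $C\sum_l l\rho_r(l)^d\le CN^2r^d$, as $\beta d<2$. Now sum over the scales. ∎

Call the ordered pair $(j,l)$ *reducible* at scale $r$ if the ball of radius $\rho_r(l)$ about $x_l$ lies in $\mathcal K$, and $D_{jl}>2\rho_r(l)$.

**Lemma E.2 (Reducible pairs are free).** *W.h.p., step (b) calculates nothing when it visits a reducible pair $(j,l)$. On line 2, the same is true when $(l,j)$ is reducible.*

*Proof.* Let $M=4^{1/\lambda}$ and $\rho=\rho_r(l)$, and condition on points $x_j,x_l$ which make $(j,l)$ reducible. Then $\rho\le1$, and $l\ge l\rho^d\ge Nr_0^d$ because $\beta d>1$. Define $\varphi$ by $\varphi^{d-1}=C_1\log N/(l\rho^d)$, so that $\varphi=o(1)$.

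Consider the two cones with apex $x_l$, radius $\rho$ and half-angle $\varphi$, pointing towards and away from $x_j$. Each has mass at least $cC_1\log N/l$. There are at least $l/(2M)$ indices other than $j$ which are at most $l/M$. For large $C_1$, with probability $1-O(N^{-6})$, the forward cone contains some $x_y$ and the backward cone some $x_z$, with $y,z\le l/M$. By a union bound, this holds w.h.p. for all reducible pairs and scales.

Let $t$ be the component of $x_y-x_l$ towards $x_j$. Then $D_{ly}\le t+\rho\varphi^2/2$. Since $D_{jl}-t\ge\rho$, we also have $D_{yj}\le D_{jl}-t+\rho\varphi^2/2$. In the backward cone, $D_{zj}\ge D_{jl}+D_{zl}\cos\varphi$. Thus both $\operatorname{ex}(l,y,j)$ and $\operatorname{ex}(z,l,j)$ are at most

$$\rho\varphi^2=\frac{C_1^{2/(d-1)}}{C_0}\,\omega(r)\Big(\frac lN\Big)^\lambda\le\frac T4,\qquad\text{where }T=\operatorname{tol}(j,l),$$

provided $C_0\ge4C_1^{2/(d-1)}$.

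Step (a) has calculated $D_{yl}$ and $D_{zl}$. Step (b) has already visited $(j,y)$ and $(j,z)$, whose tolerances are at most $M^{-\lambda}T=T/4$. By (1),

$$U(j,l)\le D_{jy}+\tfrac T4+D_{yl}\le D_{jl}+\tfrac T2,\qquad L(j,l)\ge D_{jz}-\tfrac T4-D_{zl}\ge D_{jl}-\tfrac T2.$$

So nothing is calculated. On line 2 the tolerance is symmetric and all rows before $j$ have been visited, so the same argument applies with $j$ and $l$ exchanged. ∎

**Lemma E.3 (Irreducible pairs).** *On line 2, step (b) has expected cost $O(N^2r_*^d)$. On line 3, w.h.p. it costs $O(Nr)$ per element of $\mathcal A$ at each scale $r$.*

*Proof.* The ball about $x_l$ leaves $\mathcal K$ with probability $O(\rho_r(l))$. Given either of the two points, $D_{jl}\le2\rho_r(l)$ has probability $O(\min(1,\rho_r(l))^2)$. Checking the four combinations shows that, for $j\ne l$, both $(j,l)$ and $(l,j)$ are irreducible with probability $O(\rho_r(j)\rho_r(l))$.

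As $\beta<1$, we have $\sum_l\rho_r(l)=O(Nr)$. The expected cost on line 2 is therefore $O(N^2r_0^2)=O(N^2r_*^d)$.

Given $x_j$, the events that $(j,l)$ is irreducible are independent over $l$, with total probability $O(Nr)$. Since $Nr/\log N\to\infty$, Chernoff's bound and a union bound give the second claim. ∎

*Proof of Theorem 4.2.* Suppose that step (b) leaves all elements of $\mathcal A$ with intervals of width at most $w$.

In ranking, an element which survives step (c) has an interval meeting that of another element of $\mathcal A$. Its energy is thus within $2w$ of another energy.

In selection, each previously settled interval lies strictly to one side of $[\underline e,\overline e]$. Hence $\underline e$ and $\overline e$ are order statistics of equal rank among the lower and upper endpoints of $\mathcal A$. So $\overline e-\underline e\le w$, and all survivors have energy within $2w$ of $e_k$.

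For the sweep which precedes scale $r$ on line 3, we may take $w=CN^{2\lambda}\omega(r)$. For the last sweep, we may take $w=\omega(r_*)$.

*Selection.* Here $\omega(r_*)=C_0r_*^d$ and $r_0\,\omega(r_0)=C_0r_*^{d+1/(d-1)}$. The product $r\,\omega(r)$ decreases geometrically as $r$ doubles. By Lemmas A.2 and E.3, step (b) on line 3 costs, w.h.p., at most

$$C\sum_rN^{2+2\lambda}\,r\,\omega(r)\le CN^2r_*^d\cdot N^{2\lambda}r_*^{1/(d-1)}=O(N^2r_*^d),$$

because $\lambda<1/((d^2+1)(d-1))$. By Lemma A.2, line 4 computes $O(Nr_*^d)$ elements w.h.p.

*Ranking in the plane.* Here $r_0=r_*$ and $\omega(r_*)=C_0r_*^2/N$. By Lemma A.3(a), the expected number of energies within $2w$ of another is $O(N^2w)$. Step (b) on line 3 therefore has expected cost $O(N^{2+2\lambda}r_*^3)$, which is $O(N^2r_*^2)$ because $2\lambda=1/8<1/5$. Line 4 computes $O(Nr_*^2)$ elements in expectation.

Together with Lemmas E.1 and E.3, these bounds give expected cost $O(N^2r_*^d)$ in both cases. ∎
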